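# FROM STATIONARY POINTS TO NASH EQUILIBRIA: OPTIMAL RATES FOR NETWORKED PLAY IN MARKOV POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Markov potential games in which each agent's policy may depend on the parameters of all agents, and parameters travel over a communication network. For general spaces and policy classes, networked policy gradient play is known to approach stationary points, which can be far from equilibrium. We add statistical tests for profitable deviations to gradient play. After $t$ episodes, the squared gradient norm is $\tilde O(t^{-2/3})$. Moreover, no agent can gain more than $\tilde O(t^{-1/\kappa(\rho)})$ from a bounded parameter change that alters action likelihoods by at most a factor $e^\rho$. This holds for all $\rho$ at once and requires no concavity, so every limit point is a Nash equilibrium. The exponent $\kappa(\rho)$ is explicit: it equals $3$ up to a critical radius set by the discount factor, and then grows without bound. We prove that no algorithm has a smaller exponent, for any radius and any discount factor.

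***Index Terms*—** Potential games, multi-agent reinforcement learning, sample complexity

## 1. INTRODUCTION

Agents in multi-agent reinforcement learning adapt their policies from experience, without a model of the rewards or the dynamics. In a Markov potential game, one function records what any agent gains by changing its own policy, so gradient play climbs that function. With continuous states and actions, however, policies must be parameterized, and the potential is rarely concave in the parameters. A vanishing gradient then says little about whether an agent would like to deviate.

Aydın and Eksin [1] introduced networked policy gradient play and showed that the gradient of the potential vanishes in mean square. We strengthen this conclusion in their model, using a modified algorithm. Between phases of gradient play, agents reweight the episodes they have played to evaluate unilateral deviations. A deviation is accepted only if its certified gain is at least proportional to the number of episodes spent finding it. This rule bounds the total cost (Lemma 4) and yields a Nash gap bound at every deviation radius, together with a rate for the gradient (Theorem 1). The resulting sample exponent is optimal at every radius, even among centralized learners that see whole trajectories and choose arbitrary actions (Theorem 2).

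The closest works [1–3] establish stationarity. The $O(\varepsilon^{-2})$ iteration bound of [3] corresponds to the rate $t^{-1/2}$ for the squared gradient norm. Nash guarantees for Markov potential games [4–7] rely on tabular policies or accurate value approximation. For general smooth games, local equilibria are usually studied at a radius that shrinks with the accuracy [8]. For one agent, variance reduction gives the gradient rate $t^{-2/3}$ [9–12], and our gradient phase adapts those methods. The matching lower bound in [12] concerns black-box feedback and does not cover observed trajectories. To our knowledge, our matching bounds on the Nash gap are new even for one agent.

Several ingredients come from earlier work. Hill climbing with statistical tests appears in [13], sequential unilateral improvement in [6], and reuse of trajectories in [14, 15]. Our value estimator and its concentration bound are from [16], and fractional moments of importance weights are used in [17]. The effect of policy overlap on evaluation is studied under discounting in [18] and under mixing in [19]. Our lower bound uses the idea of a hidden chain that must be uncovered one link at a time [20, 21].

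## 2. MARKOV POTENTIAL GAMES AND NASH GAPS

Agents $i=1,\dots,N$ act on measurable state and action spaces, with discount factor $\gamma\in(0,1)$. The initial distribution, the transition kernel and the rewards $r_i(s,a)$ are unknown. Agent $i$ owns a parameter $\theta_i\in\mathbb R^{K_i}$, and $K=\max_iK_i$. Its policy is a positive density $\pi_{i,\theta}(a_i|s)$ that may depend on all of $\theta=(\theta_i,\theta_{-i})$. The joint policy is $\Pi_\theta=\prod_i\pi_{i,\theta}$, and the values are

$$u_i(\theta)=\mathbb E_{\Pi_\theta}\sum_{h\ge0}\gamma^hr_i(s_h,a_h).$$

**Definition 1 (Potential [1])** *The game is a differentiable Markov potential game if some function $u$ satisfies $\nabla_iu_i=\nabla_iu$ for all $i$, where $\nabla_i=\partial/\partial\theta_i$.*

We assume this throughout. Integrating along a segment shows that a change in $\theta_i$ alters $u_i$ and $u$ equally. Let $\Delta\ge1$ be a known bound on $\sup u-\inf u$.

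**Assumption 1** *Rewards lie in $[0,1]$. For all $(s,a)$, the score $\nabla_\theta\log\Pi_\theta(a|s)$ has norm at most $G$ and is $L$-Lipschitz in $\theta$, with $G\ge1$ and $L$ known.*

These are the regularity conditions of [22], on whose gradient estimator [1] builds. Changing one block at a time shows that $\Delta=N/(1-\gamma)$ is always valid.

Stationarity alone does not give an approximate equilibrium. Take one agent, one state, reward $a\in\{0,1\}$, and $\pi_\theta(1)=\mathrm{sigmoid}(-\cos\theta)$. All scores vanish at $\theta=0$, so gradient play started there stays at the worst policy. We therefore measure deviations directly, using

$$d(\theta,\phi)=\sup_{s,a}\left|\log\frac{\Pi_\phi(a|s)}{\Pi_\theta(a|s)}\right|\le G\|\phi-\theta\|.$$

**Definition 2 (Nash gap)** *For $\rho,D>0$, let $\mathrm{Gap}_{\rho,D}(\theta)$ be the supremum of $u_i(\phi)-u_i(\theta)$ over all $i$ and all $\phi=(\phi_i,\theta_{-i})$ with $d(\theta,\phi)\le\rho$ and $\|\phi-\theta\|\le D$.*

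The choice $\rho=GD$ admits every unilateral deviation of length at most $D$. The unrestricted Nash gap is the supremum over $\rho$ and $D$.

**Definition 3 (Sample exponent)** *Let*

$$m_p(\rho)=\frac{e^{p\rho}+e^{(1-p)\rho}}{1+e^\rho},\qquad p(\rho)=\max\{p\in[1,2]:\gamma^pm_p(\rho)\le1\},\qquad \kappa(\rho)=2+\frac1{p(\rho)-1}.$$

Since $\log m_p$ is convex in $p$ and $m_1=1$, the admissible $p$ form an interval $[1,p(\rho)]$ with $p(\rho)>1$. Evaluating at $p=2$ gives

$$\kappa(\rho)=3\iff\gamma^2(2\cosh\rho-1)\le1.$$

For $\gamma=0.9$, this allows likelihoods to change by a factor $1.61$ at every state. In general $\kappa(\rho)\le1+\max\{2,\rho/\log(1/\gamma)\}$, because $m_p\le e^{(p-1)\rho}$. Also $\kappa(\rho)\to\infty$ as $\rho\to\infty$, because $m_p(\rho)\to\infty$ for each $p>1$.

## 3. POLICY GRADIENT PLAY WITH DEVIATION TESTS

As the gradient formula of [1] requires, agents know the policy class and observe states and joint actions. Each agent sees only its own rewards.

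**Assumption 2** *The communication network is strongly connected.*

A *relay* consists of $N-1$ rounds in which agents forward what they have received to their neighbors. Afterwards everyone holds everyone's message. Relays keep all local copies of $\theta$ equal.

The algorithm runs in epochs $m=1,2,\dots$. In epoch $m$, put

$$\varepsilon=2^{-m},\quad T=\varepsilon^{-3},\quad c=(1-\gamma)^{-2},\quad G_1=cG,\quad \Lambda=\frac{4G^2+L}{(1-\gamma)^3}.$$

Episodes have length $H$, the least positive integer with $G\sum_{h\ge H}(h+1)\gamma^h\le\varepsilon/2$. Thus $H=O(\log(G/\varepsilon))$ for fixed $\gamma$. For an episode played under $\theta$ and any parameter $\phi$, define

$$W_h(\phi)=\prod_{l=0}^h\frac{\Pi_\phi(a_l|s_l)}{\Pi_\theta(a_l|s_l)},\qquad Z_i(\phi)=\sum_{h<H}\gamma^hr_i(s_h,a_h)W_h(\phi),\qquad Y(\phi)=(\nabla_iZ_i(\phi))_{i=1}^N.$$

Agent $i$ can compute $Z_i$ and its own block of $Y$. The next lemma collects their properties. Proofs are given in Section 7.

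**Lemma 1** *For an episode played under $\theta$:*

**a)** *$\mathbb EZ_i(\phi)$ and $\mathbb EY(\phi)$ do not depend on $\theta$. They satisfy $0\le u_i(\phi)-\mathbb EZ_i(\phi)\le\varepsilon/2$ and $\|\mathbb EY(\phi)-\nabla u(\phi)\|\le\varepsilon/2$.*

**b)** *$\|Y(\theta)\|\le G_1$, and $\|Y(\phi)-Y(\theta)\|\le\Lambda\|\phi-\theta\|$ whenever $\|\phi-\theta\|\le\varepsilon/\Lambda$. Moreover $\nabla u$ is bounded by $G_1$ and is $\Lambda$-Lipschitz.*

**c)** *If $d(\theta,\phi)\le\rho$ and $\|\phi'-\phi\|\le\varepsilon/\Lambda$, then $\mathbb E[Z_i(\phi')^{p(\rho)}]\le(eH/\gamma)^2$.*

Let $X_i$ be the set of points of the lattice $\frac{\varepsilon}{\Lambda\sqrt K}\mathbb Z^{K_i}$ with norm at most $T+1$. Set

$$\delta=\frac{\varepsilon^4}{6\Lambda\Delta},\qquad b=\left\lceil\frac{64G_1^2}{\varepsilon}\log\frac1\delta\right\rceil,\qquad \ell=\left\lceil\log\frac{\sum_i|X_i|}{\delta}\right\rceil.$$

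A *test at level* $g\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$ plays $\theta$ for $n=\ell Tg$ new episodes. With $\eta=1/(Tg^2)$, agent $i$ forms the logarithmically smoothed estimate [16]

$$\hat u_i(\phi)=\frac1{n\eta}\sum_{k=1}^n\log\big(1+\eta Z_i^{(k)}(\phi)\big).$$

**Algorithm 1** Networked Policy Gradient with Deviation Tests (epoch $m$)

1. Start from the previous epoch's output, or from a common $\theta_0$ if $m=1$. Set the *credit* to $0$.
2. **Ascent.** For $j=0,1,\dots$:
   - If $1/\varepsilon$ divides $j$, let $\hat v$ be the average of $Y(\theta)$ over $b/\varepsilon$ new episodes. Otherwise add to $\hat v$ the average of $Y(\theta)-Y(\theta^-)$ over $b$ new episodes. These episodes are played under $\theta$.
   - Relay the blocks of $\hat v$. If $\|\hat v\|<2\varepsilon$, go to step 3.
   - Set $\theta^-\leftarrow\theta$ and $\theta\leftarrow\theta+\varepsilon\hat v/(\Lambda\|\hat v\|)$. Add $\varepsilon^2/(2\Lambda)$ to the credit.
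3. **Tests.** For $g=\varepsilon,2\varepsilon,4\varepsilon,\dots,1$:
   - Run a test at level $g$. Each agent $i$ proposes an $x\in X_i$ with $\hat u_i(\theta_i+x,\theta_{-i})\ge\hat u_i(\theta)+(4+c)g$, if one exists.
   - Relay the proposals. If there is one, apply that of the lowest-indexed proposer, add $g$ to the credit, and restart step 2.
4. Output $\theta$ when step 3 finishes without a proposal, or as soon as the credit exceeds $\Delta$.

The algorithm uses neither $\rho$ nor $D$.

## 4. CONVERGENCE TO NASH EQUILIBRIA

We first control the two estimators. A *cycle* consists of an iteration of step 2 in which $\hat v$ is recomputed, together with the incremental updates that follow it.

**Lemma 2** *Given the past, with probability at least $1-2\delta$, every estimate in a cycle satisfies $\|\hat v-\nabla u(\theta)\|\le\varepsilon$.*

**Lemma 3** *Given the past, with probability at least $1-2\delta$, a test at level $g$ satisfies*

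$$\mathbb EZ_i(\phi)-\eta^{p-1}\mathbb E[Z_i(\phi)^p]-g\le\hat u_i(\phi)\le\mathbb EZ_i(\phi)+g \tag{1}$$

*for all $i$, all $\phi=(\theta_i+x,\theta_{-i})$ with $x\in X_i$, and all $p\in[1,2]$.*

The upper bound in (1) involves no higher moment, so even very distant deviations can be tested safely. The lower bound determines which profitable deviations are detected.

**Lemma 4** *Epoch $m$ always uses at most $3\Lambda\Delta T^{2/3}$ relays and*

$$O\big(\Delta(K+\Lambda G_1^2)\,T\log(NK\Lambda\Delta T)\big)$$

*episodes. Given the past, with probability at least $1-\varepsilon^2$, every move increases $u$, and the output satisfies $\|\nabla u(\theta)\|\le3\varepsilon$ and*

$$\mathrm{Gap}_{\rho,T}(\theta)\le\big(14+2c+(eH/\gamma)^2\big)\,T^{-1/\kappa(\rho)}\quad\text{for all }\rho>0. \tag{2}$$

Let $\theta_t$ be the output of the last epoch completed within $t$ episodes, or $\theta_0$ if there is none.

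**Theorem 1** *Let Assumptions 1 and 2 hold, and fix $D>0$. There is a constant $C$ such that, for all $t\ge2$ and all $\rho>0$,*

$$\mathbb E\|\nabla u(\theta_t)\|^2\le C\Big(\frac{\log t}{t}\Big)^{2/3},\qquad \mathbb E\,\mathrm{Gap}_{\rho,D}(\theta_t)\le C(\log t)^2\Big(\frac{\log t}{t}\Big)^{1/\kappa(\rho)}. \tag{3}$$

*For fixed $\gamma$, the constant is polynomial in $K,G,L,\Delta,D$ and $\log N$. Almost surely, the same bounds hold without expectations for all large $t$, and every limit point $\theta^*$ of $(\theta_t)$ is a Nash equilibrium:*

$$u_i(x,\theta^*_{-i})\le u_i(\theta^*)\quad\text{for all }i\text{ and all }x\in\mathbb R^{K_i}.$$

*Along the parameters played in successive episodes, $\nabla u$ also tends to zero, almost surely and in mean square.*

The last assertion recovers the conclusion of [1, Theorem 1]. Up to the critical radius, (3) excludes all $\varepsilon$-profitable deviations with $\tilde O(\varepsilon^{-3})$ episodes, the order that variance reduction uses for stationarity alone.

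**Remark 1** *These guarantees count episodes and communication. Enumerating $X_i$ takes time polynomial in $T$ for fixed $K_i$, but exponential in $K_i$. The parameters may escape to infinity, in which case (3) still holds but limit points need not exist.*

## 5. A MATCHING LOWER BOUND

Fix $\gamma$, $\rho$ and $2\le\kappa'<\kappa(\rho)$. In this section $\varepsilon$ is a small target accuracy, and implicit constants depend only on $\gamma,\rho,\kappa'$. We build a single-agent game with about $1/\varepsilon$ stages, each hiding a password behind a rare event. The following lemma calibrates that event.

**Lemma 5** *There are $\zeta\in(0,1/4)$ and a rational $f\in(0,1/2)$ with $(1-f)/f\le e^\rho$ for which the following holds. For all small $\varepsilon$, there are integers $\tau_0\le\tau=O(\log(1/\varepsilon))$ and $\lambda\in(0,1]$ such that $P_0=\Pr(\mathrm{Bin}(\tau,f)=\tau_0)$ and $P_1=\Pr(\mathrm{Bin}(\tau,1-f)=\tau_0)$ satisfy*

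$$P_0\le P_1/4,\qquad\gamma^{\tau+1}\lambda P_1\ge\varepsilon^{1-\zeta},\qquad\lambda^2P_0\le\varepsilon^{\kappa'-1+\zeta}. \tag{4}$$

**The game.** Put $R=\lfloor\varepsilon^{-1+\zeta/2}\rfloor$ and $J=\lceil\varepsilon^{-\kappa'-3}\rceil$, and fix a positive integer $A$ with $fA$ integral. The *labels* are $(0,1)$ and the pairs $(j,v)$ with $1\le j\le R$ and $v\in[J]$. The unknown is $v^*\in[J]^R$, and we set $v_0^*=1$. The labels $(j,v_j^*)$ are called *true*. The state records the history of the current episode.

- At time $0$, the agent announces a label or a blank, together with signs $c_0,c_1,c_2\in\{\pm1\}$. Its reward is $(c_0+c_1\mathbf 1\{\text{label is true}\})/2$.
- At each time $h=1,\dots,\tau$, the state displays new independent uniform subsets $S_h(w)\subset[A]$ of size $fA$, one for each $w\in[J]$. The agent chooses $a_h\in[A]$. Let $E_w$ be the event that $a_h\in S_h(w)$ for exactly $\tau_0$ values of $h$.
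- At time $\tau+1$, the state displays a random sign $y$, which is paid as the reward. Its mean is $\lambda c_2$ if the announced label was $(j,v_j^*)$ with $j<R$ and $E_{v^*_{j+1}}$ occurred. Otherwise its mean is $0$.

All other rewards are zero. We finally apply $r\mapsto(1+r)/2$, which halves all gains. To have one action set at all states, take the product of the two sets above. Unused components are ignored, and our policies draw them uniformly.

**Basic policies.** Put $\sigma=\min\{\rho,1\}/4$, $k=\lceil\sigma^{-1}\log(RJ+1)\rceil$ and $\alpha=8\varepsilon$. A *vertex* is a tuple $z=(j,v,w,x)$ in which $(j,v)$ and $(j+1,w)$ are labels and $x\in\{0,\dots,2k\}$. Write $q=2kj+x$ and $\bar x=x\mathbf 1\{x\le k\}$. The *owner* of $z$ is $(j,v)$ if $x\le k$, and $(j+1,w)$ otherwise. The policy of $z$ acts as follows.

- It announces $(j,v)$ with probability $\frac14e^{-\sigma(x-k)_+}$, and $(j+1,w)$ with probability $\frac14e^{-\sigma(k-x)_+}$. Every other label has probability $\frac14e^{-\sigma k}$. The blank takes the remaining mass, which is at least $1/4$.
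- Given the announcement, $c_1$ and $c_2$ are independent. They are fair unless the owner was announced, in which case their means are
$$\mu_1=16\alpha(q-\bar x),\qquad\mu_2=\frac{8\alpha\bar x}{\gamma^{\tau+1}\lambda P_1}.$$
- If $1\le x\le k$, it draws $a_h$ uniformly from $S_h(w)$ with probability $1-f$, and uniformly from the complement otherwise. For other $x$, it draws $a_h$ uniformly from $[A]$.

**The parameterization.** Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. For $\xi\in[0,1]$, obtain the policy $(z,\xi)$ by raising the probabilities above to the power $\chi(\xi)$ and renormalizing at each state. At time $0$, this operation is applied to the joint law of the announcement, $c_1$ and $c_2$. The sign $c_0$ is drawn independently, with mean $\xi/2-2\alpha q\chi(\xi)$. For $\xi\le1/4$, the policy does not depend on $z$.

Choose $K=O(\log(1/\varepsilon))$ and a surjection from $\{0,1\}^K$ onto the vertices. Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1/9,\infty)$. For $\theta\in\mathbb R^K$ with nearest integer point $o$, let $z(\theta)$ be the image of $o\bmod2$, and let $\xi(\theta)=\psi(\|\theta-o\|^2)$. Ties do not affect the policy, since $\xi=0$ there. This policy class does not depend on $v^*$. Set $D=\sqrt K+1$.

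**Lemma 6** *For small $\varepsilon$, Assumption 1 holds with $G=O(\log(1/\varepsilon))$ and $L=O(\log^2(1/\varepsilon))$, and one may take $\Delta=1$. If $\mathrm{Gap}_{\rho,D}(\theta)\le\varepsilon$, then the owner of $z(\theta)$ is $(R,v_R^*)$.*

**Lemma 7** *Let $v^*$ be uniform. A learner that plays at most $\varepsilon^{-\kappa'}$ episodes, with arbitrary adaptive actions, identifies $v_R^*$ with probability $o(1)$, uniformly over learners.*

Combining the two lemmas and averaging over $v^*$ proves the lower bound.

**Theorem 2** *Fix $\gamma\in(0,1)$, $\rho>0$ and $\kappa'<\kappa(\rho)$. For all small $\varepsilon$, there is a finite family of Markov potential games with a common known policy class, satisfying Assumption 1 with $\Delta=1$ and $K,G,L,D=O(\log^2(1/\varepsilon))$, that has the following property. For every algorithm using at most $\varepsilon^{-\kappa'}$ episodes, there is a game in the family on which its output satisfies $\mathrm{Gap}_{\rho,D}>\varepsilon$ with probability $1-o(1)$.*

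The result extends to any fixed $N$ by adding agents who share the reward and have no influence. On these games, Theorem 1 and Markov's inequality show that $\varepsilon^{-\kappa(\rho)-o(1)}$ episodes suffice. Hence $\kappa(\rho)$ is the exact exponent, even if arbitrary polynomial dependence on $K,G,L,D$ is allowed. Since $\kappa(\rho)\to\infty$, no polynomial bound is possible without restricting $\rho$.

**Remark 2** *The hard games have finite state and action sets that grow with $1/\varepsilon$. We do not claim optimality for a fixed action set, for the gradient bound in (3), or for the particular choice $\rho=GD$.*

## 6. CONCLUSION

Deviation tests turn the stationarity guarantee of networked policy gradient play into an equilibrium guarantee for nonconcave policy classes. Requiring each deviation to pay for its samples lets one algorithm serve all radii at once. The optimal number of episodes at radius $\rho$ is $\varepsilon^{-\kappa(\rho)+o(1)}$, and the exponent leaves $3$ exactly where $\gamma^2(2\cosh\rho-1)=1$.

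## 7. APPENDIX

### 7.1. Proof of Lemma 1

For every positive integer $H'$,

$$\sum_{h\ge H'}(h+1)\gamma^h\le\frac1{H'+1}\sum_{h\ge0}(h+1)^2\gamma^h\le\frac2{(H'+1)(1-\gamma)^3}.$$

Hence $H\le4G/(\varepsilon(1-\gamma)^3)$, and so $GH\varepsilon/\Lambda\le1$.

Write $\Sigma_h(\phi)=\sum_{l\le h}\nabla\log\Pi_\phi(a_l|s_l)$, which has norm at most $(h+1)G$. Then

$$Y(\phi)=\sum_{h<H}\gamma^h\mathsf R_hW_h(\phi)\Sigma_h(\phi),$$

where $\mathsf R_h$ multiplies block $i$ by $r_i(s_h,a_h)$ and has operator norm at most $1$.

**a)** The weight $W_h(\phi)$ changes the law of the first $h+1$ steps to their law under $\phi$. The two expectations are therefore the first $H$ terms of the series for $u_i(\phi)$ and for $(\nabla_iu_i(\phi))_i=\nabla u(\phi)$. The $h$-th terms are bounded by $\gamma^h$ and $G(h+1)\gamma^h$, which also justifies termwise differentiation. The choice of $H$ bounds both tails by $\varepsilon/2$.

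**b)** Since $W_h(\theta)=1$, we have $\|Y(\theta)\|\le G\sum_h(h+1)\gamma^h\le G_1$. If $\|\phi-\theta\|\le\varepsilon/\Lambda$ and $h<H$, then $|\log W_h(\phi)|\le(h+1)G\|\phi-\theta\|\le1$. Using $|e^x-1|\le2|x|$ on $[-1,1]$,

$$\|W_h(\phi)\Sigma_h(\phi)-\Sigma_h(\theta)\|\le\big(2(h+1)^2G^2+(h+1)L\big)\|\phi-\theta\|.$$

Summing against $\gamma^h$ gives the constant $\Lambda$. Taking expectations and subdividing segments shows that $\mathbb EY$ is globally $\Lambda$-Lipschitz and bounded by $G_1$. Letting $\varepsilon\to0$ in (a) transfers both properties to $\nabla u$.

**c)** Let $p=p(\rho)$. Each one-step likelihood ratio lies in $[e^{-\rho},e^\rho]$ and has conditional mean $1$. On this interval, $x^p$ lies below its chord, whose value at $1$ is $m_p(\rho)$. Iterated conditioning gives

$$\mathbb E[W_h(\phi)^p]\le m_p(\rho)^{h+1}\le\gamma^{-p(h+1)}.$$

Minkowski's inequality yields $\|Z_i(\phi)\|_{L^p}\le H/\gamma$. Finally, $GH\varepsilon/\Lambda\le1$ implies $0\le Z_i(\phi')\le eZ_i(\phi)$, and $p\le2$. ∎

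### 7.2. Proof of Lemma 2

We use [23, Theorem 3.5]. If a martingale in a Hilbert space starts at $0$ and its increments have norms bounded by constants $d_j$, then its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2\sum_jd_j^2))$.

Reveal the episodes of the cycle one at a time. By telescoping, $\hat v-\mathbb EY(\theta)$ is a sum of martingale differences. By Lemma 1(b), the first $b/\varepsilon$ have norm at most $2G_1\varepsilon/b$. At most $b/\varepsilon$ others follow, each of norm at most $2\varepsilon/b$. Thus $\sum_jd_j^2\le8G_1^2\varepsilon/b$. The error reaches $\varepsilon/2$ with probability at most $2\exp(-\varepsilon b/(64G_1^2))\le2\delta$. Lemma 1(a) contributes the remaining $\varepsilon/2$. ∎

### 7.3. Proof of Lemma 3

Fix $i$ and $\phi$. Write $Z=Z_i(\phi)\ge0$ and $B=\mathbb E[\eta Z^2/(1+\eta Z)]$. Then

$$\mathbb E(1+\eta Z)\le e^{\eta\mathbb EZ},\qquad\mathbb E\frac1{1+\eta Z}=1-\eta(\mathbb EZ-B)\le e^{-\eta(\mathbb EZ-B)}.$$

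Apply Markov's inequality to $e^{\pm n\eta\hat u_i(\phi)}$. Each side of $\mathbb EZ-B-g\le\hat u_i(\phi)\le\mathbb EZ+g$ fails with probability at most $e^{-n\eta g}=e^{-\ell}$. A union bound over $i$ and $X_i$ gives $2\delta$. Since $x^2/(1+x)\le x^p$ for $x\ge0$ and $p\in[1,2]$, we have $B\le\eta^{p-1}\mathbb E[Z^p]$ for all such $p$. ∎

### 7.4. Proof of Lemma 4

*Cost.* The credit limit allows at most $2\Lambda\Delta/\varepsilon^2+1$ ascent moves. Steps 2 and 3 are each entered at most $\Delta/\varepsilon+2$ times, and there are $m+1\le1/\varepsilon$ levels. Since $\Lambda\ge4$, the number of gradient estimates plus the number of tests is at most $3\Lambda\Delta/\varepsilon^2$. Each uses one relay.

A call of step 2 with $j$ moves uses at most $b/\varepsilon+2jb$ episodes, for a total of $O(\Lambda\Delta b/\varepsilon^2)$. A call of step 3 ending at level $g$ uses at most $2\ell Tg$ episodes. The accepted levels sum to at most $\Delta+1$, and at most one call ends without a proposal. Tests therefore use at most $2\ell T(\Delta+2)$ episodes. The stated bound follows from $|X_i|\le(5T\Lambda\sqrt K/\varepsilon)^K$.

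*Every move earns its credit.* Call the epoch *good* if the conclusions of Lemmas 2 and 3 hold in all its cycles and tests. This fails with probability at most $2\delta\cdot3\Lambda\Delta/\varepsilon^2=\varepsilon^2$. Assume the epoch is good. By smoothness, an ascent move increases $u$ by at least

$$\frac\varepsilon\Lambda\Big(\|\hat v\|-\frac{3\varepsilon}2\Big)\ge\frac{\varepsilon^2}{2\Lambda}. \tag{5}$$

In a test, $\eta\le\varepsilon\le g$ and $Z_i(\theta)^2\le c$. Apply (1) at $\theta$ with $p=2$, and use Lemma 1(a). An accepted deviation $\phi$ satisfies

$$u(\phi)-u(\theta)=u_i(\phi)-u_i(\theta)\ge\hat u_i(\phi)-\hat u_i(\theta)-(5/2+c)g\ge g.$$

The credit is thus at most the increase in $u$, so it never exceeds $\Delta$. The epoch ends at a point with $\|\hat v\|<2\varepsilon$ and no proposal at any level. In particular, $\|\nabla u(\theta)\|\le3\varepsilon$.

*The gap.* Fix $\rho$, and write $p=p(\rho)$ and $\kappa=\kappa(\rho)$. Let $\phi$ be a deviation of agent $i$ admitted in $\mathrm{Gap}_{\rho,T}(\theta)$. Choose a tested deviation $\phi'$ of that agent within distance $\varepsilon/\Lambda$ of $\phi$. Their values differ by at most $G_1\varepsilon/\Lambda\le\varepsilon/4$. At every level $g$, the absence of a proposal, (1) and Lemma 1 give

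$$u_i(\phi)-u_i(\theta)\le(7+c)g+\eta^{p-1}(eH/\gamma)^2.$$

Since $\kappa\ge3$, some level satisfies $T^{-1/\kappa}\le g\le2T^{-1/\kappa}$. The identity $(\kappa-2)(p-1)=1$ gives, at that level,

$$\eta^{p-1}\le T^{-(1-2/\kappa)(p-1)}=T^{-1/\kappa}.$$

This proves (2). The good event does not depend on $\rho$. ∎

### 7.5. Proof of Theorem 1

Below, $C_1$ and $C_2$ have the polynomial dependence stated in the theorem. Epoch $m$ uses at least $b/\varepsilon\ge4^m$ episodes and at most $C_1m8^m$. The number $m(t)$ of completed epochs therefore satisfies

$$m(t)\le\log_4t,\qquad 8^{m(t)}\ge T_t:=\frac{t}{C_2\log t}.$$

The probability that some epoch with $8^m\ge T_t$ is not good is at most $\frac43T_t^{-2/3}$. Outside this event, and once $T_t\ge\max\{8,D\}$, Lemma 4 gives both bounds in (3) pathwise, since $H=O(\log(Gt))$. In the remaining cases use $\|\nabla u\|\le G_1$, $\mathrm{Gap}_{\rho,D}\le\Delta$ and $\kappa\ge3$. This proves (3). By the Borel–Cantelli lemma, almost surely all late epochs are good, which gives the almost sure bounds.

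Suppose $\theta_{t_k}\to\theta^*$, and fix $i$ and $x$. Take an integer $D>\|x-\theta_i^*\|$ and $\rho=GD$. For large $k$, the deviation to $x$ is admitted in $\mathrm{Gap}_{\rho,D}(\theta_{t_k})$, which tends to zero. Continuity gives $u_i(x,\theta^*_{-i})\le u_i(\theta^*)$.

Finally, along the played parameters $u$ is eventually nondecreasing, so it has a limit $u_\infty$. Consider a played $\theta$ in a late epoch with $a=\|\nabla u(\theta)\|\ge8\varepsilon$. It occurs in step 2, since tests run only where the gradient norm is at most $3\varepsilon$. Each ascent move changes the gradient by at most $\varepsilon$. Hence at least $a/(2\varepsilon)$ moves follow, each with $\|\hat v\|\ge a/2-\varepsilon$. By (5), each gains at least $3a\varepsilon/(16\Lambda)$, so $u_\infty-u(\theta)\ge3a^2/(32\Lambda)$. The played gradients thus tend to zero almost surely, and in mean square by bounded convergence. ∎

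### 7.6. Proof of Lemma 5

Suppose $\kappa'<3$. Fix any admissible $f$, and a constant $\tau=\tau_0$ with $(f/(1-f))^\tau\le1/4$. Take $\zeta=(3-\kappa')/5$ and $\lambda=\varepsilon^{1-2\zeta}$. Then (4) holds for small $\varepsilon$.

Suppose $\kappa'\ge3$. For $p'=1+1/(\kappa'-2)$ we have $p(\rho)<p'\le2$, so $\gamma^{p'}m_{p'}(\rho)>1$. Choose a rational $f$ such that $\rho'=\log((1-f)/f)\le\rho$ is close enough to $\rho$ to preserve this inequality. Then $p=p(\rho')<p'$. Consequently $\kappa(\rho')>\kappa'$ and $\gamma^pm_p(\rho')=1$.

The last identity says that $\tilde f=\gamma^p(1-f)^pf^{1-p}$ and $\gamma^pf^p(1-f)^{1-p}$ sum to $1$. Hence

$$(\gamma^\tau P_1)^pP_0^{1-p}=\Pr(\mathrm{Bin}(\tau,\tilde f)=\tau_0).$$

Take $\tau_0=\lfloor\tilde f\tau\rfloor$. By Stirling's formula, the right side is $e^{o(\tau)}$, and $\gamma^\tau P_1=e^{-I\tau+o(\tau)}$ for a constant $I\ge\log(1/\gamma)$. Set $\lambda=1$ and $\tau=\lfloor(1-2\zeta)\log(1/\varepsilon)/I\rfloor$. Since $p/(p-1)=\kappa(\rho')-1$,

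$$\gamma^\tau P_1=\varepsilon^{1-2\zeta+o(1)},\qquad P_0=\varepsilon^{(1-2\zeta)(\kappa(\rho')-1)+o(1)}.$$

For a sufficiently small fixed $\zeta$, these imply all three inequalities in (4). ∎

### 7.7. Proof of Lemma 6

*Regularity.* The log-probabilities of the basic policies are $O(\log(1/\varepsilon))$ in absolute value. The first two $\xi$-derivatives of the interpolated log-probabilities are therefore $O(\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$. The gradient and Hessian of $\xi(\theta)$ are bounded by absolute constants, and $z(\theta)$ changes only where $\xi$ vanishes on a neighborhood. This gives $G$ and $L$. By periodicity, every policy $(z,\xi)$ is attained within distance $D$ of every $\theta$.

*Values.* Put $\omega=\varepsilon^{\zeta/3}$. Since $k=O(\log(1/\varepsilon))$ and $q\le2kR$, (4) shows that $2\alpha q$, $\mu_1$ and $\mu_2$ lie in $[0,\omega]$ for small $\varepsilon$. Interpolation only shrinks the conditional means of $c_1$ and $c_2$, and later actions do not depend on these signs. The value $V$ before rescaling the rewards thus satisfies

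$$|V(z,\xi)-\xi/4|\le2\omega. \tag{6}$$

In particular, $\Delta=1$ is valid.

Let $\xi\ge1/2$. The owner is announced with probability $1/4$. When $1\le x\le k$, the event $E_{v^*_{j+1}}$ has probability $P_1$ if $w=v^*_{j+1}$. Otherwise it has probability $P_0$, by independence of the displayed sets. Substitution gives $V(z,\xi)=\xi/4+\alpha F(z)$, where

$$F(z)=\begin{cases}-q&\text{if the owner is false},\\ 2kj-x(1-2P_0/P_1)&\text{if the owner is true, }1\le x\le k\text{ and }w\ne v^*_{j+1},\\ q&\text{otherwise.}\end{cases}$$

In all cases $F\ge-q$.

*Profitable deviations.* If $\xi<1/2$, increase $\xi$ by $c'/\log(1/\varepsilon)$, with $c'>0$ small enough that $d\le\rho$. By (6), the gain exceeds $\alpha$ for small $\varepsilon$.

If $\xi\ge1/2$, keep $\xi$ fixed. Changing $x$ by one has $d\le\rho$. Indeed, at time $0$ the log-probability of each announcement changes by at most $\sigma$, and those of the signs by $O(\omega)$. At later times, likelihoods change by a factor of at most $(1-f)/f\le e^\rho$.

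The policy of $(j,v,w,0)$ does not depend on $w$. Also $(j,v,w,2k)$ and $(j+1,w,w',0)$ have the same policy. Using these identifications, we treat the three cases of $F$.

- If the owner is false, then $q\ge1$. Represent the policy with $x\ge1$ and decrease $x$. Since $F\ge-q$ everywhere, $F$ rises by at least $1$.
- In the second case, decreasing $x$ raises $F$ by $1-2P_0/P_1\ge1/2$.
- In the third case, unless $q=2kR$, the policy has a representation with $x<2k$ and $w=v^*_{j+1}$. Increasing $x$ keeps the owner true and raises $F$ by $1$.

After rescaling, each of these gains is at least $\alpha/4=2\varepsilon$. The only remaining case has $q=2kR$ and a true owner, which is $(R,v_R^*)$. ∎

### 7.8. Proof of Lemma 7

Put $n=\lfloor\varepsilon^{-\kappa'}\rfloor$, $n_0=\lfloor\varepsilon^{1-\kappa'-\zeta}\rfloor$ and $U=1/\varepsilon$. For small $\varepsilon$, we have $Rn_0>n$ and $n_0\lambda^2P_0\le1$. We may assume that all episodes run through time $\tau+1$. Treat the learner's final guess as one more announcement.

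For $1\le j\le R$, let $B_j$ be the event that $(j,v_j^*)$ is announced after fewer than $n_0$ announcements of $(j-1,v^*_{j-1})$. Suppose the guess is correct and no $B_j$ occurs. By downward induction, each of the true labels of stages $0,\dots,R-1$ was announced at least $n_0$ times. This contradicts $Rn_0>n$. It therefore suffices to show $\sum_j\Pr(B_j)=o(1)$.

*Change of measure.* Fix $j$. Condition on the learner's internal randomness and on all passwords except $v_j^*$. Let $\mathbb P_w$ be the law of the interaction when $v_j^*=w$. Call an episode *relevant* if it announces $(j-1,v^*_{j-1})$. Let $\mathbb Q$ be the law in the modified game where no label of stage $j$ is true and $y$ is fair in relevant episodes.

Up to the first announcement of $(j,w)$, the likelihood ratio of $\mathbb P_w$ to $\mathbb Q$ is the product of

$$1+\lambda c_2y\mathbf 1\{E_w\}$$

over the completed relevant episodes. Under $\mathbb Q$, let $M_i(w)$ be this product over the first $i$ relevant episodes, or over all of them if there are fewer. Freeze it once it exceeds $U$.

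On $B_j$, there are two possibilities. Either the ratio exceeds $U$ before the first announcement of $(j,w)$ and within $n_0$ relevant episodes, or it is at most $U$ at that announcement. Changing measure at these two stopping times gives

$$\mathbb P_w(B_j)\le\mathbb E_{\mathbb Q}\big[M_{n_0}(w)\mathbf 1\{M_{n_0}(w)>U\}\big]+U\,\mathbb Q\big((j,w)\text{ is announced}\big).$$

Let $\Psi_i=J^{-1}\sum_wM_i(w)^2$. At most $n+1$ labels are announced, so

$$\frac1J\sum_w\mathbb P_w(B_j)\le\frac{\mathbb E_{\mathbb Q}\Psi_{n_0}}U+\frac{U(n+1)}J. \tag{7}$$

*Second moment.* Condition on the history through the first action of the $(i+1)$-st relevant episode. Set $\beta_w=M_i(w)^2/U^2\in[0,1]$ for unfrozen $w$, and $\beta_w=0$ otherwise. Because $y$ is fair under $\mathbb Q$, the expected increase of $\Psi$ is

$$\frac{\lambda^2U^2}J\,\mathbb E_{\mathbb Q}\sum_w\beta_w\mathbf 1\{E_w\}.$$

The displayed sets do not depend on the actions, so they may be drawn in advance. For a fixed string $\mathbf a\in[A]^\tau$, let $X_{\mathbf a}$ be the last sum when $\mathbf a$ is played. Its indicators are independent Bernoulli variables of mean $P_0$. Since $e^\beta-1\le2\beta$ on $[0,1]$, we have $\mathbb Ee^{X_{\mathbf a}}\le\exp(2P_0\sum_w\beta_w)$. Jensen's inequality gives

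$$\mathbb E\max_{\mathbf a}X_{\mathbf a}\le\log\sum_{\mathbf a}\mathbb Ee^{X_{\mathbf a}}\le2P_0\sum_w\beta_w+\tau\log A.$$

The maximum dominates every adaptive choice of actions. Therefore

$$\mathbb E_{\mathbb Q}\Psi_{i+1}\le(1+2\lambda^2P_0)\,\mathbb E_{\mathbb Q}\Psi_i+\frac{U^2\tau\log A}J.$$

Since $\Psi_0=1$ and $n_0\lambda^2P_0\le1$, for small $\varepsilon$ we obtain

$$\mathbb E_{\mathbb Q}\Psi_{n_0}\le e^2\Big(1+\frac{n_0U^2\tau\log A}J\Big)\le2e^2.$$

Substituting in (7), removing the conditioning and summing over $j$ yields

$$\sum_j\Pr(B_j)\le\frac{2e^2R}U+\frac{RU(n+1)}J=O(\varepsilon^{\zeta/2}).\qquad∎$$
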